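# A Short Proof of the Sample Path Causality Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite sample bound of Schamberg and Coleman on causality regret. The proof uses no auxiliary lemmas and replaces the inequalities of Pinsker and Hölder by $e^{-a}\ge 1-a$. It yields a stronger bound, with no square root and no dependence on the alphabet size. As in the original proof, worst case regret is evaluated with the issued forecasts held fixed. This convention matters: if the forecasts are recomputed on each competing sequence, as is customary in universal prediction, we show that the pathwise bound is false. For that notion of regret we prove a bound in expectation.

## I. Introduction

Granger [1] proposed judging the influence of one time series on another by how much it improves prediction. Directed information [2] expresses this improvement as an average over sample paths, and Jiao et al. [3] showed how to estimate it with universal predictors. Schamberg and Coleman [4] introduced a version that depends on the observed path. Their main theorem bounds the cumulative error of its plug-in estimate in terms of the regret of two sequential predictors. Their journal paper [5] refines the bound with coefficients that vary from round to round.

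The proof in [4] has three stages. A first lemma passes from regret to KL divergence. A second passes from KL divergence to differences of expectations, using Pinsker's and Hölder's inequalities. A chain of triangle inequalities then splits the estimation error into three terms.

Here we keep those three terms but remove the two lemmas. The regret hypothesis controls the *largest* likelihood ratio in each round, and this ratio controls total variation linearly. The latter fact is classical, being a form of the comparison between total variation and separation distance [6], [7]. Applied directly, it gives a stronger theorem, from which the bound of [4] follows because a minimum is at most a geometric mean.

## II. Sample Path Measure of Causal Influence

Let $X^n,Y^n,Z^n$ be discrete processes, with $X_i$ taking values in a finite alphabet $\mathcal X$. We assume $|\mathcal X|\ge2$, since otherwise every divergence below vanishes. At time $i$, the *complete* history is $(x^{i-1},y^{i-1},z^{i-1})$ and the *restricted* history is $(x^{i-1},z^{i-1})$. If $f^{(c)}_{X_i}$ and $f^{(r)}_{X_i}$ are the conditional probability mass functions (pmfs) of $X_i$ given these histories, the causal measure of [4] is

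$$
C(i)\triangleq D\big(f^{(c)}_{X_i}\,\big\|\,f^{(r)}_{X_i}\big).
$$

We omit the subscript $Y\to X$ and write $t^+=\max\{t,0\}$. Logarithms are natural, although Theorem 1 and its proof also hold in bits, with $2^{-a}$ in place of $e^{-a}$.

## III. Estimation of the Causal Measure

Fix observations $(x^n,y^n,z^n)$. Along them, a sequential predictor issues pmfs $\hat f_1,\dots,\hat f_n$ on $\mathcal X$. Its worst case regret against a reference class $\tilde{\mathcal P}_n$ of sequences of pmfs is

$$
R_n\triangleq\sup_{u^n\in\mathcal X^n}\ \sup_{f\in\tilde{\mathcal P}_n}\ \sum_{i=1}^n\log\frac{f_i(u_i)}{\hat f_i(u_i)}. \tag{1}
$$

In (1), the pmfs stay fixed while $u^n$ varies. This is how the definition is used in [4], where the proof of Lemma 1 exchanges a sum over rounds with a supremum over outcomes. Section IV treats the other reading.

The estimator uses a complete and a restricted predictor, each with its own reference class. Denote their forecasts by $\hat p_i$ and $\hat q_i$, respectively. Let $(p_i)$ and $(q_i)$ be the members of the respective classes with least cumulative log loss on the observations. The estimate, its benchmark, and the *causality regret* are

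$$
\hat C(i)\triangleq D(\hat p_i\|\hat q_i),\qquad
C^*(i)\triangleq D(p_i\|q_i),\qquad
CR(n)\triangleq\sum_{i=1}^n\big|\hat C(i)-C^*(i)\big|.
$$

We abbreviate the finite regret bounds $M^{(c)}(n)$ and $M^{(r)}(n)$ to $M^{(c)}$ and $M^{(r)}$. The two assumptions of [4] are as follows.

**Assumption 1.** The functions $g_i\triangleq\log(\hat p_i/\hat q_i)$ satisfy $|g_i(x)|<L$ for all $i$ and $x$.

**Assumption 2.** The numbers $\rho_i\triangleq E_{p_i}[\log(q_i/\hat q_i)]$ satisfy $\sum_{i=1}^n|\rho_i|\le M^{(r)}$.

Assumption 2 is a standing assumption in [4]: the proof invokes it, although the theorem's statement does not repeat it. It cannot be dropped. For example, take $n=1$ and singleton classes, with $p_1=\hat p_1=\hat q_1=\mathrm{Bern}(1/2)$ and $q_1=\mathrm{Bern}(\epsilon)$. Both regrets are at most $\log2$ and $g_1=0$, yet $CR(1)\to\infty$ as $\epsilon\to0$.

We can now state the result. The bound (3) is Theorem 1 of [4].

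**Theorem 1.** *Suppose the complete and restricted predictors have worst case regrets (1) at most $M^{(c)}$ and $M^{(r)}$. For any observations satisfying Assumptions 1 and 2,*

$$
CR(n)\le M^{(c)}+M^{(r)}+L\min\{n,\,2M^{(c)}\}. \tag{2}
$$

*In particular,*

$$
CR(n)\le M^{(c)}+M^{(r)}+\frac{|\mathcal X|L}{\sqrt2}\sqrt{n\,M^{(c)}}. \tag{3}
$$

*Proof.* Let $a_i\triangleq\max_x\log\big(p_i(x)/\hat p_i(x)\big)$, so that $0\le D(p_i\|\hat p_i)\le a_i$. Choosing each $u_i$ in (1) to attain this maximum gives $\sum_i a_i\le M^{(c)}$. Moreover, $\hat p_i\ge e^{-a_i}p_i\ge(1-a_i)p_i$, so

$$
\|p_i-\hat p_i\|_1=2\sum_x\big(p_i(x)-\hat p_i(x)\big)^+\le 2a_i. \tag{4}
$$

Now compare the two divergences

$$
\begin{aligned}
C^*(i)+\rho_i&=D(p_i\|\hat q_i)=E_{p_i}[g_i]+D(p_i\|\hat p_i),\\
\hat C(i)&=D(\hat p_i\|\hat q_i)=E_{\hat p_i}[g_i].
\end{aligned} \tag{5}
$$

By (4) and Assumption 1, they differ by at most $a_i+2La_i$. Since both lie in $[0,a_i+L]$, they also differ by at most $a_i+L$. Hence

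$$
\big|\hat C(i)-C^*(i)\big|\le a_i+|\rho_i|+L\min\{1,2a_i\}.
$$

Summing over $i$ and using Assumption 2 gives (2). Then (3) follows from $\min\{n,2M^{(c)}\}\le\sqrt{2nM^{(c)}}$ and $|\mathcal X|\ge2$. ∎

*Remark.* Identity (5) also allows round-dependent coefficients, in the manner of [5]. Put $c_i=\sum_x|g_i(x)|$. Keeping the exponential in (4) gives $|p_i(x)-\hat p_i(x)|\le1-e^{-a_i}$ for every $x$. This is at most $\sqrt{a_i/2}$, because $(1-e^{-a})^2$ vanishes at zero and has derivative at most $1/2$. By (5) and the Cauchy–Schwarz inequality,

$$
CR(n)\le M^{(c)}+M^{(r)}+\|c\|_2\sqrt{M^{(c)}/2}.
$$

## IV. Regret With Recomputed Forecasts

The proof above is complete, and this section concerns only the scope of the theorem. In universal prediction [8], the pmfs in (1) are usually recomputed from the history $u^{i-1}$ as $u^n$ varies, and the bound is required for all side sequences. We call this *recomputed regret*. With it, (3) is false, even under both assumptions.

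**Example IV.1.** Let $\mathcal X=\{0,1\}$, and let $Y$ and $Z$ be constant. The restricted class contains only the i.i.d. $\mathrm{Bern}(1/2)$ law, and $\hat q_i=q_i=\mathrm{Bern}(1/2)$. The restricted regret bound and Assumption 2 then hold with $M^{(r)}=0$.

The complete class contains the i.i.d. $\mathrm{Bern}(1/2)$ and $\mathrm{Bern}(3/4)$ laws, and the complete predictor is their Bayesian mixture with a uniform prior. The mixture gives each sequence at least half of the larger likelihood, so its recomputed regret is at most $M^{(c)}=\log2$. Since $1/2<\hat p_i(1)<3/4$, Assumption 1 holds with $L=\log2$.

Let $n=2m$, and observe $m$ ones followed by $m$ zeros. The two likelihoods are $(1/4)^m$ and $(3/16)^m$. Thus $p_i=\mathrm{Bern}(1/2)$ and $C^*(i)=0$ for all $i$. For $i\le m$, however, the posterior weight of $\mathrm{Bern}(3/4)$ is at least $1/2$, so $\hat p_i(1)\ge5/8$. Therefore

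$$
CR(n)\ge m\,D\big(\mathrm{Bern}(5/8)\,\|\,\mathrm{Bern}(1/2)\big)\ge\frac n{64}.
$$

The right side of (3) is at most $1+\sqrt{2n}$. The inequality thus fails at $n=10^4$, in nats and in bits.

Recomputed regret does control the *expected* error relative to the true causal measure when the classes are well specified. To show this, we combine (5) with the standard passage from regret to redundancy [8] and with Pinsker's inequality, $\|p-q\|_1\le\sqrt{2D(p\|q)}$. Related arguments appear in [3] and [4].

**Proposition 1.** *Let all three alphabets be finite, and let the true complete and restricted conditional laws belong to the respective reference classes. Suppose the recomputed regrets are at most $M^{(c)}$ and $M^{(r)}$, and Assumption 1 holds almost surely. Then, without Assumption 2,*

$$
E\sum_{i=1}^n\big|\hat C(i)-C(i)\big|\le M^{(c)}+M^{(r)}+L\sqrt{2nM^{(c)}}+\sqrt{2nM^{(r)}}.
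$$

*Proof.* In this proof, let $p_i$ and $q_i$ be the true conditional pmfs, and define $\rho_i$ from them. Put $d_i=D(p_i\|\hat p_i)$ and $d_i'=D(q_i\|\hat q_i)$. Conditioning on the complete history gives

$$
\sum_iE[d_i]=E\sum_i\log\frac{p_i(X_i)}{\hat p_i(X_i)}\le M^{(c)}.
$$

Conditioning on the restricted history likewise gives $\sum_iE[d_i']\le M^{(r)}$. By (5) and Pinsker's inequality,

$$
\big|\hat C(i)-C(i)\big|\le d_i+L\sqrt{2d_i}+|\rho_i|. \tag{6}
$$

Since $\rho_i$ is the conditional mean of $\log\big(q_i(X_i)/\hat q_i(X_i)\big)$ given the complete history,

$$
\begin{aligned}
E|\rho_i|&\le E\left|\log\frac{q_i(X_i)}{\hat q_i(X_i)}\right|\\
&=E\bigg[d_i'+2\sum_xq_i(x)\Big(\log\frac{\hat q_i(x)}{q_i(x)}\Big)^+\bigg]\\
&\le E\big[d_i'+\|q_i-\hat q_i\|_1\big]\le E\big[d_i'+\sqrt{2d_i'}\,\big].
\end{aligned}
$$

Here the equality follows by conditioning on the restricted history, and the last line uses $\log t\le t-1$ and Pinsker's inequality. This estimate of an absolute log-likelihood ratio goes back to Pinsker and Barron; see [9].

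Finally, take expectations in (6) and sum over $i$. Concavity gives $\sum_iE\sqrt{d_i}\le\sqrt{nM^{(c)}}$ and $\sum_iE\sqrt{d_i'}\le\sqrt{nM^{(r)}}$, which proves the claim. ∎

## V. Discussion

The causality regret bound reduces to comparing two divergences with the same second argument. One number per round, the largest log-likelihood ratio $a_i$, controls that comparison. The square root and the alphabet size in (3) can both be removed.

The linear estimate (4) also shows how demanding the regret hypothesis is. That estimate applies to every member of the reference class. If the class contains two constant sequences $f$ and $f'$, the triangle inequality therefore gives $R_n\ge n\|f-f'\|_1/4$. The familiar logarithmic bounds for mixture predictors concern recomputed regret, and Example IV.1 shows that they cannot be substituted into (3).

The proof of Theorem 1 uses the complete predictor's regret only through $\sum_i a_i$. This sum can be computed from the data and may replace $M^{(c)}$ in (2) for any predictor. When only recomputed regret is known, Proposition 1 supplies a guarantee in expectation for well specified classes.
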